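# A Short Proof of Asymptotic Normality for Efficient Quantile Regression in Heteroscedastic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jung, Lee and MacEachern (2014) showed that quantile regression with an asymmetric ℓ₂ adjustment of the check loss, scaled by the local error densities, is asymptotically normal when the window of adjustment has width of order $n^{-\alpha}$ with $\alpha>1/3$. We give a short proof whose only probabilistic tools are the inequalities of Markov and Chebyshev and the Lindeberg central limit theorem. It requires no expansion of the loss, no uniform convergence and no prior theory of quantile regression. The setting is theirs: independent responses, a regular fixed design, and densities that are positive and smooth at the quantile, uniformly over the cases. The proof works for every $\alpha>1/4$, and the result can fail at $\alpha=1/4$. One further inequality covers linear scales estimated at the rate $\sqrt n$ up to a positive factor.

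KEYWORDS: Check loss function; convexity; heteroscedasticity; quantile regression; smoothing

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) estimates a conditional quantile by minimizing the check loss. When the errors are heterogeneous, weighting each case by its density at the quantile reduces the asymptotic variance (Koenker, 2005, Theorem 5.1). Koenker and Zhao (1994) showed that the weights may be estimated in a linear scale model. Lee et al. (2012) sought a finite sample gain by making the loss quadratic near zero. Jung et al. (2014) combined the two devices and proved that the resulting estimator has the same normal limit as weighted quantile regression.

Their proof has three layers. First, the difference between the adjusted and unadjusted criteria is controlled by integrating the quadratic pieces of the loss, once for the mean and once for the variance. Second, the limit of the unadjusted criterion is taken from Koenker (2005), where it rests on the identity of Knight (1998) and another calculation of moments. Third, the passage from criteria to minimizers relies on the convexity lemma of Pollard (1991). The general method of Hjort and Pollard (1993) could merge the first two layers. It would still require a quadratic expansion of the criterion, a lemma giving uniform convergence, and a lemma on nearness of minimizers.

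In this paper, we work with the gradient of the criterion. The derivative of the adjusted loss is a constant plus the distribution function of a bounded variable with mean zero. Hence the gradient can be linearized at any fixed point by computing one mean and bounding one variance. A single inner product, taken at a point of a fixed finite set, then locates the minimizer. These two steps replace all three layers, and both are proved in full.

The ingredients have precedents. Lee et al. (2012) remarked that their adjustment preserves the quantile when the density is locally constant, which is the mean zero property just mentioned. Smoothing the check loss by convolution, with a bias of the order of the squared bandwidth, is developed for random samples by Fernandes et al. (2021) and He et al. (2023). Our Lemma 1 is a gradient counterpart of the Basic Corollary of Hjort and Pollard (1993). Results of this kind for monotone estimating functions are classical; see Brown (1985), Ritov (1987) and Niemiro (1992). Locating a zero of a monotone map by testing at other points goes back to Minty (1962). Our contribution is the short argument assembled from these ideas, together with the wider range of $\alpha$ that it gives for this estimator.

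Section 2 reviews the adjusted loss. Section 3 states the theorems and examines their conditions. The proofs are in the appendix.

## 2 Overview of the Adjusted Check Loss

Fix $0<q<1$. The check loss is $\rho_0(r)=r\psi_0(r)$, where $\psi_0(r)=q-I(r<0)$. The adjusted loss $\rho_q^M$ of Lee et al. (2012) has a penalty parameter $\lambda_\gamma$ and window width $h=1/\lambda_\gamma$. We denote it by $\rho_h$ to display the width. It is the convex function with $\rho_h(0)=0$ and derivative

$$
\psi_h(r)=\begin{cases}
q-1 & \text{for } r<-qh,\\
\dfrac{1-q}{qh}\,r & \text{for } -qh\le r<0,\\
\dfrac{q}{(1-q)h}\,r & \text{for } 0\le r<(1-q)h,\\
q & \text{for } r\ge (1-q)h.
\end{cases} \tag{1}
$$

Let $V$, independent of the data, be uniform on $(-q,0)$ with probability $1-q$ and uniform on $(0,1-q)$ with probability $q$. By (1), $\psi_h+1-q$ is the distribution function of $hV$. Thus

$$
\psi_h(r)=q-P(r<hV),\qquad |V|\le 1,\qquad EV=-(1-q)\frac q2+q\,\frac{1-q}2=0. \tag{2}
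$$

Apart from convexity, (2) is all that the proof of Theorem 1 uses about the loss. We also note from (1) that

$$
\rho_{kh}(kr)=k\rho_h(r)\qquad\text{for } k>0. \tag{3}
$$

Multiplying all residuals by a positive constant therefore amounts to changing the width by a constant factor.

Throughout, $\lambda_\gamma=cn^\alpha$ with $c>0$. Thus $\alpha>1/4$ says exactly that $\sqrt n\,h^2\to0$.

## 3 Asymptotic Normality under Heterogeneous Errors

### 3.1 Scaled estimator with *known* local densities

Let $Y_1,Y_2,\ldots$ be independent, with distribution functions $F_i$ and continuous densities $f_i$. Suppose that the $q$th quantile of $Y_i$ is $\xi_i=x_i^\top\beta$, where the $x_i\in\mathbb R^p$ are nonrandom, and put $w_i=f_i(\xi_i)$. We use the following conditions, numbered as in Jung et al. (2014).

(C-1) The $w_i$ are bounded away from $0$ and $\infty$.

(C-2) There are $L,t_0>0$ such that $|f_i(\xi_i+t)-f_i(\xi_i)|\le L|t|$ for all $i$ and all $|t|\le t_0$.

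(C-5) $n^{-1}\sum_{i=1}^n w_i^2x_ix_i^\top\to D_2$, a positive definite matrix.

(C-6) $\max_{i\le n}\|x_i\|/\sqrt n\to0$.

Their conditions (C-3) and (C-4) are not needed. Their (C-2) asks for first-order Taylor expansions of the $f_i$ at $\xi_i$ with uniformly bounded derivatives. The remainders must be understood to be uniform in $i$, since their proof sums them over $i$, and the condition then implies ours. Section 3.3 shows that the theorem is false if the remainders are not controlled uniformly.

The scaled efficient quantile regression estimator is

$$
\tilde\beta^M\in\arg\min_{b\in\mathbb R^p}\sum_{i=1}^n\rho_h\big(w_i(Y_i-x_i^\top b)\big).
$$

For large $n$ the design has full rank, so a minimizer exists. Any measurable choice may be used.

**Theorem 1.** *Under (C-1), (C-2), (C-5) and (C-6), if $\alpha>1/4$, then*

$$
\sqrt n(\tilde\beta^M-\beta)=D_2^{-1}\frac1{\sqrt n}\sum_{i=1}^n w_ix_i\psi_0(Y_i-\xi_i)+o_p(1)\xrightarrow{d}N\big(0,\,q(1-q)D_2^{-1}\big).
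$$

This contains Theorem 1 of Jung et al. (2014), which assumes $\alpha>1/3$. Their restriction comes from the variance of the difference between the two criteria, which is of order $nh^3$. That difference is never formed here.

### 3.2 Scaled estimator with *unknown* linear scales

Consider next the location-scale model

$$
Y_i=x_i^\top\beta_0+\sigma_iu_i,\qquad \sigma_i=x_i^\top\tau>0, \tag{4}
$$

where the $u_i$ are iid with distribution function $F$ and density $f$. Write $u^*=F^{-1}(q)$. The coefficient of the $q$th conditional quantile is then $\beta=\beta_0+u^*\tau$. The design conditions become:

(D-5) $n^{-1}\sum_{i=1}^n x_ix_i^\top/\sigma_i^2\to D_2^*$, a positive definite matrix.

(D-6) $\max_{i\le n}\|x_i/\sigma_i\|=o(n^{1/2})$.

Given an estimator $\hat\tau$, which may be computed from the same data, let

$$
\check\beta^M_{\hat\tau}\in\arg\min_{b\in\mathbb R^p}\sum_{i=1}^n\rho_h\big((Y_i-x_i^\top b)/x_i^\top\hat\tau\big).
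$$

The estimator may be defined arbitrarily if some $x_i^\top\hat\tau$ vanishes.

**Theorem 2.** *In model (4), assume (D-5) and (D-6), and let $f$ be positive and differentiable at $u^*$. If $\hat\tau=\kappa\tau+O_p(n^{-1/2})$ for a constant $\kappa>0$, and $\alpha>1/4$, then*

$$
\sqrt n(\check\beta^M_{\hat\tau}-\beta)\xrightarrow{d}N\Big(0,\,\frac{q(1-q)}{f^2(u^*)}D_2^{*-1}\Big).
$$

This contains Theorem 2 of Jung et al. (2014). Their (C-1) and (C-2) imply our assumption on $f$, and their (D-6) has $O(n^{1/4})$ in place of $o(n^{1/2})$. Positivity of $\kappa$ is implicit in their statement, as a negative factor would exchange $q$ and $1-q$. Our proof treats the estimated scales directly and does not appeal to Koenker and Zhao (1994).

### 3.3 Role of the conditions

The two examples below use the notation of the appendix and are not needed for the proofs. In both, $p=1$ and $x_i=1$.

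*Theorem 1 can fail at $\alpha=1/4$.* Let the $Y_i$ be iid with a smooth density $f$ such that $f(\beta)>0$ and $f'(\beta)\ne0$. Then $z_i=1$ and $G_i(t)=q+t+kt^2+o(t^2)$, where $k=f'(\beta)/\{2f^2(\beta)\}$. Since $EV^2=q(1-q)/3$ and $\sqrt n\,h^2=c^{-2}$, equation (8) gives

$$
\sqrt n\,E\Delta_i\to\delta+\mu,\qquad \mu=\frac{kq(1-q)}{3c^2}\ne0.
$$

The variance bound is unaffected. Lemma 1, applied with $W_n-\mu$, shows that the limiting distribution has nonzero mean.

*Uniformity in (C-2) cannot be dropped.* Take $q=1/2$. Let each $f_i$ be a continuous symmetric density that equals $1$ on some neighborhood of $0$ and lies within total variation distance $2^{-i}$ of the uniform density on $(-1,1)$. Then $w_i=1$ and $f_i'(0)=0$. Every condition of Jung et al. (2014) holds if the Taylor expansions are taken one case at a time, and the asserted limit is $N(0,1/4)$.

However, by the Borel–Cantelli lemma, the $Y_i$ can be coupled with iid uniform variables so that almost surely only finitely many differ. As $\psi_h$ is bounded, this changes the gradient $S_n$ by $O(n^{-1/2})$. The uniform variables have density $1/2$, so (3) and the proof of Theorem 1 give $\sqrt n\,\tilde\beta^M\xrightarrow{d}N(0,1)$ for $\alpha>1/4$.

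## 4 Discussion

The proof separates the two effects of rounding the loss. The random part of the change in the gradient is negligible as soon as $h\to0$. The systematic part is of order $\sqrt n\,h^2$, because $EV=0$, and it alone restricts $\alpha$.

Two variants follow from the same argument. Taking $h=0$, with $\psi_0$ as a subgradient, gives the expansion of Theorem 1 for ordinary weighted quantile regression. The adjusted and unadjusted estimators therefore differ by $o_p(n^{-1/2})$ under the conditions of that theorem.

Jung et al. (2014) also consider, without asymptotic theory, placing the weights outside the loss. By (3), $w_i\rho_h(r)=\rho_{w_ih}(w_ir)$, so this gives the $i$th case the width $w_ih$. The $w_i$ are bounded, and the bounds in the proof hold with $h\sup_i w_i$ in place of $h$. Thus Theorem 1 holds for this estimator as well.

## Appendix

**Lemma 1.** *Let $Q_n$ be random convex functions on $\mathbb R^p$ with minimizers $\hat\delta_n$, and let $S_n(\delta)$ be a subgradient of $Q_n$ at $\delta$. Suppose that $W_n=O_p(1)$ and that $S_n(\delta)=\delta-W_n+o_p(1)$ for each fixed $\delta$. Then $\hat\delta_n=W_n+o_p(1)$.*

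**Proof.** Fix $\epsilon,M>0$. Choose a finite set $\mathcal N$ that comes within $\epsilon$ of every point of the ball $\{\|\delta\|\le M+3\epsilon\}$. Consider the event that

$$
\|W_n\|\le M\quad\text{and}\quad\|S_n(\delta)-\delta+W_n\|\le\epsilon\ \text{ for all }\delta\in\mathcal N.
$$

On this event, suppose that $\hat\delta_n=W_n+(3\epsilon+\ell)\nu$ with $\|\nu\|=1$ and $\ell>0$. Pick $\delta\in\mathcal N$ of the form $\delta=W_n+3\epsilon\nu+r_1$ with $\|r_1\|\le\epsilon$. Then $S_n(\delta)=3\epsilon\nu+r_2$ with $\|r_2\|\le2\epsilon$, and convexity gives

$$
0\ge Q_n(\hat\delta_n)-Q_n(\delta)\ge S_n(\delta)^\top(\hat\delta_n-\delta)=(3\epsilon\nu+r_2)^\top(\ell\nu-r_1)\ge\epsilon\ell-5\epsilon^2.
$$

Hence $\ell\le5\epsilon$, so $\|\hat\delta_n-W_n\|\le8\epsilon$ throughout the event. Since $\mathcal N$ is finite,

$$
\limsup_n P(\|\hat\delta_n-W_n\|>8\epsilon)\le\limsup_n P(\|W_n\|>M).
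$$

The right side tends to $0$ as $M\to\infty$. □

**Proof of Theorem 1.**

*Standardization.* Put

$$
e_i=w_i(Y_i-\xi_i),\qquad z_i=D_2^{-1/2}w_ix_i,\qquad \delta=\sqrt n\,D_2^{1/2}(b-\beta),\qquad s_i=z_i^\top\delta/\sqrt n.
$$

The criterion becomes the convex function $\sum_i\rho_h(e_i-s_i)$ of $\delta$, with gradient

$$
S_n(\delta)=-n^{-1/2}\sum_i z_i\psi_h(e_i-s_i).
$$

The distribution function $G_i(t)=F_i(\xi_i+t/w_i)$ of $e_i$ is continuous, with $G_i(0)=q$. By (C-1) and (C-2), its density is $1+O(|t|)$ near $0$, uniformly in $i$. So there are $K,t_1>0$ such that

$$
|G_i(t)-q-t|\le Kt^2\qquad\text{for all } i\text{ and all }|t|\le t_1. \tag{5}
$$

By (C-1), (C-5) and (C-6),

$$
n^{-1}\sum_i z_iz_i^\top\to I_p,\qquad m_n\equiv\max_{i\le n}\|z_i\|/\sqrt n\to0. \tag{6}
$$

In particular, $v_n\equiv n^{-1}\sum_i\|z_i\|^2\to p$. From here on we use only (5), (6) and the independence of the $e_i$.

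Let $W_n=n^{-1/2}\sum_i z_i\psi_0(e_i)$. Its terms are independent, have mean zero and are bounded by $m_n$. The Lindeberg theorem gives $W_n\xrightarrow{d}N(0,q(1-q)I_p)$.

*The gradient at a fixed point.* Fix $\delta$, and take $n$ so large that $m_n\|\delta\|+2h\le t_1$. Write $J_i=I(|e_i|\le|s_i|+2h)$. By (5),

$$
\pi_n\equiv\max_{i\le n}EJ_i=O(m_n+h)\to0. \tag{7}
$$

By (2), $S_n(\delta)+W_n=n^{-1/2}\sum_i z_i\Delta_i$, where

$$
\Delta_i=P(e_i<s_i+hV\mid e_i)-I(e_i<0),\qquad E\Delta_i=EG_i(s_i+hV)-q. \tag{8}
$$

Since $EV=0$ and $|V|\le1$, (5) gives $|E\Delta_i-s_i|\le K(s_i^2+h^2)$. Therefore

$$
\Big\|E\{S_n(\delta)+W_n\}-n^{-1}\sum_i z_iz_i^\top\delta\Big\|\le K\big(m_nv_n\|\delta\|^2+\sqrt n\,h^2\sqrt{v_n}\big)\to0,
$$

and the mean of $S_n(\delta)+W_n$ tends to $\delta$.

Also $|\Delta_i|\le J_i$, because the two terms of $\Delta_i$ lie in $[0,1]$ and agree when $J_i=0$. By independence, the covariance matrix of $S_n(\delta)+W_n$ has trace at most $v_n\pi_n\to0$. Chebyshev's inequality now gives

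$$
S_n(\delta)=\delta-W_n+o_p(1). \tag{9}
$$

By Lemma 1, $\sqrt n\,D_2^{1/2}(\tilde\beta^M-\beta)=W_n+o_p(1)$. Multiplying by $D_2^{-1/2}$ completes the proof. □

**Proof of Theorem 2.**

Keep the notation above, with $w_i=f(u^*)/\sigma_i$ and $D_2=f^2(u^*)D_2^*$. The $e_i=f(u^*)(u_i-u^*)$ are iid, and (5) holds because $f$ is differentiable at $u^*$. Conditions (D-5) and (D-6) give (6). Hence (7) and (9) are available for any width that is a constant multiple of $n^{-\alpha}$.

Write $x_i^\top\hat\tau=\kappa\sigma_i(1+a_i)$, so that

$$
a_i=z_i^\top\eta/\sqrt n,\qquad \eta=\sqrt n\,D_2^{1/2}(\hat\tau/\kappa-\tau)/f(u^*)=O_p(1).
$$

Since $\max_i|a_i|\le m_n\|\eta\|=o_p(1)$, we may discard an event of vanishing probability and assume that all $|a_i|\le1/2$. Then $\theta_i=1/(1+a_i)$ satisfies

$$
\theta_i\ge2/3,\qquad|\theta_i-1|\le2|a_i|,\qquad|\theta_i-1+a_i|\le2a_i^2. \tag{10}
$$

Put $r_i=e_i-s_i$. The $i$th scaled residual is $\theta_ir_i/\{\kappa f(u^*)\}$, and by (3) we may absorb the constant $\kappa f(u^*)$ into $h$. The estimator thus minimizes the convex function $\sum_i\rho_h(\theta_ir_i)$ of $\delta$, whose gradient is

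$$
\hat S_n(\delta)=-n^{-1/2}\sum_i z_i\theta_i\psi_h(\theta_ir_i).
$$

By (9) and Lemma 1, it suffices to show that $\hat S_n(\delta)-S_n(\delta)=o_p(1)$ for each fixed $\delta$. We claim that

$$
|\theta_i\psi_h(\theta_ir_i)-\psi_h(r_i)-(\theta_i-1)\psi_0(e_i)|\le3|\theta_i-1|J_i. \tag{11}
$$

If $J_i=0$, then $r_i$ and $\theta_ir_i$ have the sign of $e_i$ and exceed $h$ in absolute value, so the left side vanishes. If $J_i=1$, note from (1) that $|u\psi_h'(u)|\le|\psi_h(u)|\le1$ wherever the derivative exists. The continuous, piecewise smooth function $\theta\mapsto\theta\psi_h(\theta r_i)$ therefore has slope at most $2$ in absolute value, and (11) follows.

By (10) and (11), $\theta_i\psi_h(\theta_ir_i)-\psi_h(r_i)$ differs from $-a_i\psi_0(e_i)$ by at most $2a_i^2+6|a_i|J_i$. Summing, and using the Frobenius norm for matrices, we obtain

$$
\|\hat S_n(\delta)-S_n(\delta)\|\le\|\eta\|\,\Big\|\frac1n\sum_i z_iz_i^\top\psi_0(e_i)\Big\|+2\|\eta\|^2m_nv_n+6\|\eta\|\,\frac1n\sum_i\|z_i\|^2J_i.
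$$

The first average has independent terms with mean zero, so its expected squared norm is at most $n^{-2}\sum_i\|z_i\|^4\le m_n^2v_n\to0$. The last average is nonnegative, with mean at most $v_n\pi_n\to0$. As $\eta=O_p(1)$, all three terms are $o_p(1)$, whatever the dependence between $\hat\tau$ and the errors. Hence $\sqrt n\,D_2^{1/2}(\check\beta^M_{\hat\tau}-\beta)=W_n+o_p(1)$, which gives the stated limit. □
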